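\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{On Short Convergence Proofs for Adaptive-Gain Control of
$2$-Action Replicator Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive incentive can drive a population to a chosen action even when the
payoffs are known only roughly. Zino, Ye, Rizzo, and Calafiore proved this for
the replicator equation of symmetric $2$-action games, provided that the gain
and the share of the chosen action are initially positive. Their controllers
need a threshold below the mixed equilibrium in coordination games, an
adaptation rate above a payoff difference in dominant-strategy games, and no
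tuning in anti-coordination games. Here, we give shorter, self-contained proofs
of all three theorems, including convergence of the gain, over their full
parameter ranges. For each of the two controllers, we exhibit one explicit
function that decreases along trajectories, and we read the conclusion off its
derivative.
\end{abstract}

\section{Introduction}\label{sec:intro}

The replicator equation describes how more rewarding actions spread in a large
population~\cite{taylor,sandholm}. Its outcome can be undesirable: defection
prevails in the prisoner's dilemma, and an inferior convention can persist in a
coordination game. A fixed incentive can change the outcome, but its size has
to be calibrated to the payoffs. This motivates incentives that adjust
themselves to the observed behavior.

Zino, Ye, Rizzo, and Calafiore~\cite{zino23} introduced such a scheme, in which
an adaptive gain is added to one entry of the payoff matrix. Their main result
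consists of three convergence theorems, one for each class of $2$-action games.
The proofs follow a trajectory through successive phases. For coordination
games, the state space is partitioned and Gronwall's inequality is applied in
two of the regions. For dominant-strategy games, the gain is assumed to
diverge. Convergence to the wrong consensus is then excluded by comparing
growth rates, a step whose details are omitted in~\cite{zino23}, and an
exponential estimate is integrated to reach a contradiction. Anti-coordination
games are handled by a variant of this argument.

The journal version~\cite{zino25} allows more general adaptation functions and
also treats interior targets. Its analysis of coordination games again starts
from a partition into three regions. Adaptive gains have also been studied for
the logit dynamics~\cite{gavin} and for epidemic networks~\cite{walsh}. In the
latter work, convergence under infection-rate control is proved by
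contradiction, with a comparison system and Barbalat's lemma.

In this paper, we prove the three theorems of~\cite{zino23} without separating
phases. Theorem~\ref{th:1} follows from one identity, \eqref{eq:Udot}.
Theorems~\ref{th:2} and~\ref{th:3} follow from one inequality,
\eqref{eq:Vdot}. Both relations hold on the whole interior of the state space,
so we need no partition, comparison system, or argument by contradiction. Our
detailed comparison is with~\cite{zino23}; we do not claim to simplify the
additional results of~\cite{zino25}.

The ingredients are classical. Passing from frequencies to odds is a standard
device for replicator equations~\cite{hofbauer}. The term $g-\sigma\ln g$ in our
first function comes from Volterra's first integral for predator--prey
systems~\cite{volterra,hofbauer}. Dividing the state by a dynamic gain, as our
second function does, is familiar from high-gain control (see,
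e.g.,~\cite{praly}). Our contribution is the choice of the two functions, which
we have not seen applied to these systems.

\section{Model and Preliminaries}\label{sec:model}

The model, the controllers, and the problems are those of~\cite{zino23}.
Matrices are set in bold, and a dot denotes the time derivative along a
trajectory.

\subsection{$2$-player matrix game}

A symmetric game with actions $1$ and $2$ is specified by
\begin{equation}\label{eq:payoff}
\mat A=\begin{bmatrix}a&b\\c&d\end{bmatrix}\in\mathbb R^{2\times2},
\end{equation}
where $A_{ij}$ is the payoff of action $i$ against action $j$. It is called
\begin{enumerate}
\item a \emph{coordination game} if $a>c$ and $b<d$;
\item a \emph{dominant-strategy game} if $(a-c)(b-d)>0$;
\item an \emph{anti-coordination game} if $a<c$ and $b>d$.
\end{enumerate}

\subsection{Evolutionary dynamics}

When a share $x\in[0,1]$ of the population plays action $1$, the reward of
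action $1$ minus that of action $2$ is
\begin{equation}\label{eq:f}
f(x):=(a-c)x+(b-d)(1-x).
\end{equation}
The uncontrolled replicator equation is $\dot x=x(1-x)f(x)$.

\section{Problem Formalization}\label{sec:problem}

The target is $x=0$. A controller $(\mat G,\phi)$ replaces $\mat A$ with
$\mat A+\mat Gg$, where $\mat G\in\{0,1\}^{2\times2}$ and the gain $g$ has
relative growth rate $\phi(x)$. We take $\phi$ continuous on $[0,1]$ and $C^1$
on $(0,1)$. The closed loop is
\begin{equation}\label{eq:loop}
\dot x=x(1-x)\big(f(x)-g\,u(x)\big),\qquad \dot g=\phi(x)g,
\end{equation}
with $u(x):=(G_{21}-G_{11})x+(G_{22}-G_{12})(1-x)$. We first record that it is
well posed.

\begin{lemma}\label{lem:exist}
Every solution of \eqref{eq:loop} that starts in $(0,1)\times(0,\infty)$ exists
and remains in this set for all $t\ge0$.
\end{lemma}
\begin{proof}
In the coordinates $(\ln\frac{x}{1-x},\ln g)\in\mathbb R^2$, the system is
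$C^1$ and reads
\begin{equation}\label{eq:log}
\frac{d}{dt}\ln\frac{x}{1-x}=f(x)-g\,u(x),\qquad
\frac{d}{dt}\ln g=\phi(x).
\end{equation}
The functions $\phi$, $f$, and $u$ are bounded. So, on bounded time intervals,
the second coordinate is bounded, and then so is the first. Hence there is no
escape in finite time.
\end{proof}

The two control objectives are the following.

\begin{problem}\label{pr:1}
Achieve $x(t)\to0$ and $g(t)\to0$.
\end{problem}

\begin{problem}\label{pr:2}
Achieve $x(t)\to0$ and $g(t)\to\bar g<\infty$.
\end{problem}

If $x(0)=0$, then $x\equiv0$, since $\dot x$ equals $x$ times a continuous
function of time. In this case $g(t)=g(0)e^{\phi(0)t}$, and the theorems below
are immediate. In the proofs we therefore take $x(0)\in(0,1)$, so that
Lemma~\ref{lem:exist} applies.

\section{Main Results}\label{sec:results}

\subsection{Coordination Games}

In a coordination game, $f(x)=\sigma(x-x^*)$, where $\sigma:=a+d-b-c>0$ and
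$x^*:=(d-b)/\sigma\in(0,1)$ is the mixed Nash equilibrium. The controller is
\begin{equation}
\mat G^{(1)}=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad
\phi^{(1)}(x)=k(x-h),
\end{equation}
for which $u(x)=x$. Both right-hand sides in \eqref{eq:log} are now affine in
$x$. We can thus eliminate $x$ by adding a suitable function of the gain to the
log-odds.

\begin{theorem}[{\cite[Theorem~1]{zino23}}]\label{th:1}
In a coordination game, let $k>0$ and $0<h<x^*$. Then
$(\mat G^{(1)},\phi^{(1)})$ solves Problem~\ref{pr:1} whenever $x(0)\in[0,1)$
and $g(0)>0$.
\end{theorem}
\begin{proof}
Define
\begin{equation}\label{eq:U}
U:=\ln\frac{x}{1-x}+\frac{g-\sigma\ln g}{k}.
\end{equation}
By \eqref{eq:log},
\begin{equation}\label{eq:Udot}
\begin{aligned}
\dot U&=\sigma(x-x^*)-gx+(g-\sigma)(x-h)\\
&=-\sigma(x^*-h)-hg.
\end{aligned}
\end{equation}
Hence $\dot U\le-\sigma(x^*-h)<0$ and $U\to-\infty$. Since $g-\sigma\ln g$ is
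bounded below on $(0,\infty)$, the first term in \eqref{eq:U} tends to
$-\infty$, that is, $x\to0$. Then $\frac{d}{dt}\ln g\to-kh<0$, so $g\to0$.
\end{proof}

\subsection{Dominant-Strategy Games}

The second controller is
\begin{equation}
\mat G^{(2)}=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad
\phi^{(2)}(x)=kx^h,
\end{equation}
for which \eqref{eq:loop} becomes
\begin{equation}\label{eq:loop2}
\dot x=x(1-x)\big(f(x)-g(1-x)\big),\qquad \dot g=kx^hg.
\end{equation}
The difficulty is that the gain acts only through $g(1-x)$, so a large gain may
have little effect near $x=1$. This suggests working with the reciprocal of
$g(1-x)$. We weight it by $x^h$, so that every term of its derivative carries
the same factor $x^h$ as $\dot g$. A multiple of $1/g$ then absorbs the terms
of uncertain sign.

Let $\alpha:=a-c=f(1)$. The argument does not depend on the class of the game,
so we state the result for every payoff matrix.

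\begin{theorem}[{cf.~\cite[Theorem~2]{zino23}}]\label{th:2}
In any game of the form \eqref{eq:payoff}, and in particular in a
dominant-strategy game, let $h,k>0$ with $k>\alpha$. Then
$(\mat G^{(2)},\phi^{(2)})$ solves Problem~\ref{pr:2} whenever $x(0)\in[0,1)$
and $g(0)>0$.
\end{theorem}
\begin{proof}
Let $w(x):=x^h/(1-x)$ and $m(x):=x+h(1-x)$, so that
$m\ge\mu:=\min\{1,h\}$. Since $w'/w=m/(x(1-x))$, \eqref{eq:loop2} gives
\begin{equation}\label{eq:wdot}
\dot w=mx^h\Big(\frac{f}{1-x}-g\Big).
\end{equation}
Choose a constant $C\ge0$ such that
\begin{equation}\label{eq:C}
\frac{m(x)f(x)-kx^h}{1-x}\le kC\quad\text{for all }x\in[0,1).
\end{equation}
This is possible because the left-hand side is continuous on $[0,1)$ and
negative near $1$, where its numerator tends to $\alpha-k<0$. Define
\begin{equation}\label{eq:V}
V:=\frac{w+C}{g}\ge0.
\end{equation}
Using $\dot V=\dot w/g-kx^hV$ with \eqref{eq:wdot} and \eqref{eq:C}, we get
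\begin{equation}\label{eq:Vdot}
\dot V=-mx^h+\frac{x^h}{g}\Big(\frac{mf-kx^h}{1-x}-kC\Big)\le-\mu x^h.
\end{equation}
Hence $V$ converges and $\int_0^\infty x^h\,dt\le V(0)/\mu$. It follows that
$g(t)=g(0)\exp\big(k\int_0^t x^h\,ds\big)$ has a finite limit, and so does
$w=gV-C$. As $w$ is an increasing bijection from $[0,1)$ onto $[0,\infty)$,
$x$ converges too. Its limit is $0$, because $x^h$ is integrable.
\end{proof}

The step omitted in~\cite{zino23}, which excludes $x\to1$, needs no separate
treatment here. The proof also yields the bound
$\bar g\le g(0)e^{kV(0)/\mu}$.

\begin{remark}
With $\beta:=b-d$, the reward difference is printed in
\cite[Eqs.~(12) and~(15)]{zino23} as $\alpha+\beta(1-x)$, whereas
\eqref{eq:f} gives $\alpha x+\beta(1-x)$. The printed expression is the reward
difference of the game in which $b$ is replaced by $b+\alpha$. That game has
the same $\alpha$, so Theorem~\ref{th:2} covers both readings.
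\end{remark}

\begin{remark}\label{rem:sharp}
The proof also identifies the exact condition on $k$ when $\alpha>0$. If
$k=\alpha$, the numerator in \eqref{eq:C} vanishes at $x=1$ and is
differentiable there. The quotient is then still bounded, and the conclusion of
Theorem~\ref{th:2} holds. If $0<k<\alpha$, it fails. Indeed, $y:=g(1-x)$
satisfies
\[
\dot x=x(1-x)(f-y),\qquad \dot y=y\big(kx^h-x(f-y)\big).
\]
For small $\varepsilon>0$, we have $x(f-y)>k$ on the set where
$1-\varepsilon<x<1$ and $0<y<\varepsilon$. There $\dot x>0$ and $\dot y<0$, so
a trajectory that starts in this set never leaves it.
\end{remark}

\subsection{Anti-Coordination Games}

For the last class, the condition on $k$ holds automatically.

\begin{theorem}[{\cite[Theorem~3]{zino23}}]\label{th:3}
In an anti-coordination game, let $h,k>0$ be arbitrary. Then
$(\mat G^{(2)},\phi^{(2)})$ solves Problem~\ref{pr:2} whenever $x(0)\in[0,1)$
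and $g(0)>0$.
\end{theorem}
\begin{proof}
Here $\alpha=a-c<0<k$, so Theorem~\ref{th:2} applies.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We derived the three convergence theorems of~\cite{zino23} by differentiating
the two functions in \eqref{eq:U} and \eqref{eq:V}. The second function also
bounds the limiting gain. With Remark~\ref{rem:sharp}, it shows that, for
$h,k>0$, the controller $(\mat G^{(2)},\phi^{(2)})$ solves Problem~\ref{pr:2}
from all $x(0)\in[0,1)$ and $g(0)>0$ if and only if $k\ge a-c$.

Both constructions use the fact that the population state is scalar. A natural
next question is whether similar functions exist for games with more actions,
or for networks of populations with local gains.

\begin{thebibliography}{9}

\bibitem{taylor}
P.~D. Taylor and L.~B. Jonker, ``Evolutionary stable strategies and game
dynamics,'' \emph{Math. Biosci.}, vol.~40, pp.~145--156, 1978.

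\bibitem{sandholm}
W.~H. Sandholm, \emph{Population Games and Evolutionary Dynamics}. MIT Press,
2010.

\bibitem{zino23}
L.~Zino, M.~Ye, A.~Rizzo, and G.~C. Calafiore, ``On adaptive-gain control of
replicator dynamics in population games,'' in \emph{Proc. 62nd IEEE CDC}, 2023,
pp.~485--490. Numbering follows arXiv:2306.14469.

\bibitem{zino25}
L.~Zino, M.~Ye, G.~C. Calafiore, and A.~Rizzo, ``Equilibrium selection in
replicator equations using adaptive-gain control,'' \emph{IEEE Trans. Autom.
Control}, vol.~70, no.~10, pp.~6799--6814, 2025. arXiv:2407.09305.

\bibitem{gavin}
R.~Gavin, K.~Paarporn, M.~Ye, L.~Zino, and M.~Cao, ``Adaptive-gain control for
equilibrium selection in the logit dynamics,'' in \emph{Proc. 64th IEEE CDC},
2025, pp.~3794--3799.

\bibitem{walsh}
L.~Walsh, M.~Ye, B.~D.~O. Anderson, and Z.~Sun, ``Decentralised adaptive-gain
control for eliminating epidemic spreading on networks,'' arXiv:2305.16658,
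2023.

\bibitem{hofbauer}
J.~Hofbauer and K.~Sigmund, \emph{Evolutionary Games and Population Dynamics}.
Cambridge University Press, 1998.

\bibitem{volterra}
V.~Volterra, ``Fluctuations in the abundance of a species considered
mathematically,'' \emph{Nature}, vol.~118, pp.~558--560, 1926.

\bibitem{praly}
L.~Praly, ``Asymptotic stabilization via output feedback for lower triangular
systems with output dependent incremental rate,'' \emph{IEEE Trans. Autom.
Control}, vol.~48, no.~6, pp.~1103--1108, 2003.

\end{thebibliography}
\end{document}
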